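# The Power-Mean Law: Optimal Quantization with Learned Centers, with Applications to Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized personalized federated learning (FL), each client deploys a model whose weights take only $m$ values, called centers, which may themselves be learned. We determine how much accuracy the freedom to choose centers can buy. For a layer with an incoherent Hessian, the optimal worst-case loss with $m$ centers is, up to polylogarithmic factors, the *power mean of order $1/(2m-2)$* of the Hessian eigenvalues. This holds for every spectrum and every fixed $m$. Equally spaced centers remain at order $1/2$ under any rounding method, whereas almost every placement of the interior centers is optimal. The proof combines the subspace flatness theorem with a new absorption lemma for high-dimensional subset sums. As a consequence, we obtain the exact exponent in the tradeoff between a client's model dimension, precision and local sample size under knowledge distillation.

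## 1 Introduction

Clients in federated learning differ in both data and hardware. QuPeD, by Ozkara, Singh, Data and Diggavi [18], accommodates this by letting every client choose its own dimension $d$ and number of quantization centers $m$, and by coupling the clients through knowledge distillation (KD). The centers are optimization variables, so a client with loss $f$ ultimately wants to solve

$$\min_{c\in\mathbb R^m}\ \min_{\hat x\in\{c_1,\dots,c_m\}^d} f(\hat x).\tag{1}$$

The analysis in [18] bounds gradients of a relaxation of (1), and its experiments show that learning $c$ improves accuracy. It does not say how small (1) can be, how much is gained over a uniform grid, or how precision trades against dimension.

We answer these questions for the standard second-order model of the loss. For a Hessian $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, define

$$\mathcal M_\alpha(H)=\Big(\frac1d\sum_{k=1}^d\lambda_k^{\alpha}\Big)^{1/\alpha}.$$

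Rounding weights independently costs about $\mathcal M_1$ per weight, and Hessian-aware rounding to a uniform grid costs about $\mathcal M_{1/2}$ [6]. We show that $m$ free centers cost $\mathcal M_{1/(2m-2)}$.

**Contributions.**

- We prove that $m$ centers achieve $\mathcal M_{1/(2m-2)}(H)$, up to polylogarithmic factors, for every incoherent $H$ and all bounded weights (Theorem 1).
- We prove a matching lower bound for every spectrum, even if the centers are learned from both the Hessian and the weights. For uniform grids with learned scale and offset, the lower bound is $\mathcal M_{1/2}(H)$ (Theorem 2).
- We show that quantizing a client's logistic head of dimension $d$ on $N$ local samples costs $\widetilde\Theta\big((N/d)^{2m-2}\big)$ in the distillation objective, in the worst case (Corollary 1). The exponent grows exponentially with the bit-width.

Theorem 1 is an existence result, and its logarithmic factors are large. We attain the law in polynomial time for $m=2$ and for spectra whose nonzero eigenvalues are comparable (Proposition 1), but not in general.

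**Related work.**

*Learning quantized models.* Centers are trained in [12, 18], and learned grids continue to be developed for language models [13]. For uniform grids, QuIP [6] bounds the error of GPTQ [9] through $\operatorname{tr}(H^{1/2})^2=d^2\mathcal M_{1/2}(H)$ under incoherence. To our knowledge this was the best general spectral guarantee for a shared codebook of fixed size. DiscQuant [5] applies discrepancy theory to rounding on a given grid. WaterSIC [16] approaches the waterfilling limit, which at high rate is governed by the geometric mean $\mathcal M_0$. It uses column-dependent steps and entropy coding, which (1) does not allow.

*Special designs.* Particular eigenbases admit smaller errors than the worst case, as in sigma-delta quantization [11]. Bogdanov et al. [2] study short integer combinations of Gaussian vectors, and their schedule of decreasing magnitudes is a precursor of Proposition 1.

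*Subset sums.* Szemerédi and Vu [22] and Conlon, Fox and Pham [8] find progressions of bounded rank in subset sums. Kuperberg, Lovett and Peled [14] turn integer solutions into Boolean ones under symmetry and decodability conditions. Our setting needs nearly linear rank and has no symmetry.

**Paper organization.** Section 2 formulates the problem. Sections 3 and 4 state the centralized and personalized results, and Sections 5 and 6 prove them. The appendices contain the published tools we use and the remaining details.

## 2 Problem Formulation

### 2.1 Quantization Loss in the Centralized Setup

Let $x\in\mathbb R^d$ be a full precision weight vector and let $H\succeq0$. The loss per weight of a quantized vector $\hat x$ is

$$\mathcal L_H(\hat x,x)=\frac1d\|\hat x-x\|_H^2=\frac1d(\hat x-x)^TH(\hat x-x).$$

For a linear layer, $H$ is the second moment of the inputs, and $\|\hat x-x\|_H^2$ is exactly the mean squared output error. For a layer with weight matrix $X\in\mathbb R^{s\times d}$, all rows share $H$ and the centers, and $\mathcal L_H(\hat X,X)$ is the average over rows.

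We write $H=\sum_k\lambda_kv_kv_k^T$ with orthonormal $v_k$, and $P_k=\sum_{i\le k}v_iv_i^T$.

### 2.2 Personalized Models Coupled by Distillation

Client $i$ has $N_i$ samples, its own feature map into $\mathbb R^{d_i}$, and a logistic head $x_i$ to be deployed with $m_i$ centers. Given a global model $w$ of any architecture, its objective is

$$F_i(x_i,w)=(1-\vartheta)f_i(x_i)+\vartheta f_i^{KD}(x_i,w),\qquad \vartheta\in[0,1].$$

Here $f_i$ is the cross-entropy loss and $f_i^{KD}$ is $D_{KL}(\text{global prediction}\,\|\,\text{personalized prediction})$, both averaged over the local samples. This is the part of the QuPeD objective that evaluates the deployed model.

## 3 Centralized Model Quantization

**Description of the quantizer.** We reserve a small random set of weights and round the others to the two extreme centers. We then approximate the rounding error by integer combinations of the gaps between centers. Finally, we realize these combinations by switching reserved weights between two centers each.

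**Assumptions.** Let $r=m-1$, and let $\|u\|_{\mathbb T}$ be the distance from $u$ to the nearest integer.

**A.1** *(Bounded weights):* $x\in[-1,1]^d$.

**A.2** *(Incoherence):* $(P_k)_{jj}\le\mu k/d$ for all $j,k\in[d]$.

**A.3** *(Generic centers):* The centers are $-2$ and $4\omega_l-2$ for $l\in[r]$, where $\omega_1=1$ and $\omega_2,\dots,\omega_r\in(0,1)$. If $r\ge2$, there is $c>0$ such that

$$\max_{2\le l\le r}\|k\omega_l\|_{\mathbb T}\ge \frac{c\,k^{-1/(r-1)}}{\ln^2(2k)}\quad\text{for all integers }k\ge1.$$

**Notes on assumptions.** A.1 fixes the scale. A.2 follows from the entrywise condition $v_{kj}^2\le\mu/d$ used in [6]. After a uniformly random rotation, any Hessian satisfies it with $\mu=O(\log d)$ with high probability. A.3 holds for almost every $(\omega_2,\dots,\omega_r)$ by the Borel–Cantelli lemma, and for the explicit choice $\omega_l=2^{-(l-1)/r}$ by Fact 1.

**Main results.**

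**Theorem 1.** *Let $m\ge2$ and $d\ge3$. Under A.1–A.3, there is a vector $\hat x$ with entries among the $m$ centers such that*

$$\mathcal L_H(\hat x,x)\le C\,(\mu\ln^{120}d)^{2m-2}\,\mathcal M_{1/(2m-2)}(H),$$

*where $C$ depends only on the centers.*

**Theorem 2.** *Let $m\ge2$, let $d$ be a power of two, and let $s\ge4m^2\log_2(2d)$. For every spectrum, there is a matrix $H$ with that spectrum, satisfying A.2 with $\mu=1$, for which the following hold.*

*(a) For some $X\in[-1,1]^{s\times d}$, every $\hat X$ with at most $m$ distinct entries satisfies*

$$\mathcal L_H(\hat X,X)\ge\frac{\mathcal M_{1/(2m-2)}(H)}{121\,(2\log_2(2d))^{2m-2}}.$$

*(b) For some $X\in[-1,1]^{s\times d}$, every $\hat X$ with entries in an $m$-term arithmetic progression satisfies*

$$\mathcal L_H(\hat X,X)\ge\frac{\mathcal M_{1/2}(H)}{121\,m^2\log_2^2(2d)}.$$

Theorem 1 applies row by row with the same centers, so the two theorems match. The table evaluates the law for fixed $m$, omitting polylogarithmic factors.

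| Quantizer | Loss | $n$ unit eigenvalues, the rest zero | $\lambda_k=k^{-a}$ |
|---|---|---|---|
| Independent rounding | $\mathcal M_1$ | $n/d$ | $d^{-\min(a,1)}$ |
| Best uniform grid | $\mathcal M_{1/2}$ | $(n/d)^2$ | $d^{-\min(a,2)}$ |
| Free centers, 2 bits | $\mathcal M_{1/6}$ | $(n/d)^6$ | $d^{-\min(a,6)}$ |
| $m$ free centers | $\mathcal M_{1/(2m-2)}$ | $(n/d)^{2m-2}$ | $d^{-\min(a,2m-2)}$ |

**Remark 1 (Number of centers).** For $\lambda_k=k^{-a}$ the geometric mean has order $d^{-a}$. Hence $\lceil a/2\rceil+1$ centers are necessary and sufficient to reach the waterfilling exponent in the worst case. When $a>2$, no uniform grid of fixed size reaches it.

**Remark 2 (Why free centers help).** A sum of $h$ weights from a uniform grid takes $O(h)$ values. With generic centers it takes about $h^{m-1}$ values. The gain in exponent comes from this arithmetic, and does not require fitting the centers to the distribution of the weights.

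**Proposition 1.** *Under A.1 and A.2, suppose that $H$ has rank at most $n$. A randomized polynomial-time algorithm finds, with probability at least $1/2$, a vector $\hat x$ with at most $m$ distinct entries and $\mathcal L_H(\hat x,x)\le C_m\lambda_1(\mu n\ln d/d)^{2m-2}$.*

## 4 Personalized Quantization for FL via Distillation

Let $H_i$ be the empirical second moment of the features at client $i$. The notation $\widetilde O$ hides the prefactor of Theorem 1.

**Corollary 1.** *Let $(\{x_i\},w)$ be a full precision solution with $\nabla_{x_i}F_i(x_i,w)=0$, and suppose that each $(x_i,H_i)$ satisfies A.1 and A.2. Then every client has a model $\hat x_i$ with $m_i$ centers such that*

$$F_i(\hat x_i,w)-F_i(x_i,w)=\widetilde O\big(d_i\,\mathcal M_{1/(2m_i-2)}(H_i)\big).$$

*Under the normalization $\|H_i\|\le1/d_i$, this is $\widetilde O\big((N_i/d_i)^{2m_i-2}\big)$.*

*Conversely, let $N_i$ and $d_i$ be powers of two with $4m_i^2\log_2(2d_i)\le N_i\le d_i$. There is a normalized instance with $\mu=\vartheta=1$ in which every model with $m_i$ centers loses at least $c_{m_i}(N_i/d_i)^{2m_i-2}$.*

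**Remark 3 (Dimension and precision).** To keep the increase in its training objective below $\varepsilon$, a client with $b$ bits per weight needs dimension about $N\varepsilon^{-1/(2^{b+1}-2)}$. With a uniform grid it needs about $N\varepsilon^{-1/2}$ for every fixed $b$. The quantization step uses no communication.

## 5 Proof of Theorem 1

We first solve the problem when a weight may be an integer combination of the $\omega_l$ (Section 5.1). We then show that two-valued weights can imitate such combinations on most coordinates of a random sample (Sections 5.2 and 5.3). Finally, we iterate on the exceptional coordinates (Section 5.4). The case $m=2$ is treated in Appendix B, so assume $r\ge2$.

**Conventions.** Constants $c,C>0$ depend only on the centers and may change from line to line. We may assume that $d$ is large, because $\mathcal M_{1/(2r)}(H)\ge\lambda_1d^{-2r}$. After an affine change, the centers are $0,\omega_1,\dots,\omega_r$ and $x\in[1/4,3/4]^d$. Put

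$$L=\ln d,\qquad q=2r-1,\qquad p=L^{-30},\qquad M=\lceil L^{17}\rceil.$$

A *$p$-random* subset contains each element independently with probability $p$. For $B\subseteq[d]$, let $I_B$ be the coordinate projection onto $\mathbb R^B\subseteq\mathbb R^d$.

Throughout, $D$ is a matrix with $d$ rows and at most $2d$ columns such that $Q=DD^T\succeq d^{-q}I$. It describes the errors we tolerate:

$$Z(D)=\{D\alpha:\|\alpha\|_\infty\le1\}.$$

We write $D^+=D^TQ^{-1}$, so that $DD^+=I$. The pair $(B,Q)$ is *$\theta$-spread* if

$$\big[(I_B+Q/s)^{-1}\big]_{jj}\le\theta s^{1/q}\qquad\text{for all }j\in B\text{ and }s\in(0,1].$$

### 5.1 Rounding with Integer Multiplicities

**Lemma 1.** *Let $(F,Q)$ be $L^{-2}$-spread. For every $y\in\mathbb R^F$ there are $z_1,\dots,z_r\in\mathbb Z^F$ with*

$$\|z_l\|_\infty\le\|y\|_\infty+CL^5,\qquad \sum_l\omega_lz_l-y\in CL^5Z(D).$$

*Proof.* Consider the symmetric convex body

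$$\mathcal K=\Big\{(z_1,\dots,z_r)\in[-1,1]^{F\times[r]}:\ \sum_l\omega_lz_l\in Z(D)\Big\}.$$

It suffices to show that the integer translates of $CL^5\mathcal K$ cover space, and to apply this at the point $(y,0,\dots,0)$. By linear programming duality, the support function of $\mathcal K$ is

$$h_{\mathcal K}(\xi)=\min_{t\in\mathbb R^d}\Big\{\|D^Tt\|_1+\sum_l\|\xi_l-\omega_lI_Ft\|_1\Big\}.$$

We first prove that

$$\#\{\xi\in\mathbb Z^{F\times[r]}:h_{\mathcal K}(\xi)\le\rho\}\le e^{CL^2\rho}\qquad(0<\rho\le rd).\tag{2}$$

Let $\delta(u)=\sum_l\|\omega_lu\|_{\mathbb T}$. Then

$$\delta(u)\ge\frac{c\min\{|u|,|u|^{-1/(r-1)}\}}{\ln^2(2+|u|)}.\tag{3}$$

For $|u|\le1/2$ this follows from $\omega_1=1$. Otherwise the nearest integer $k\ne0$ satisfies $\|k\omega_l\|_{\mathbb T}\le\delta(u)$, and A.3 applies.

Fix a minimizer $t(\xi)$ for each $\xi$ counted in (2). Every difference $u=t(\xi)-t(\xi')$ satisfies

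$$\|D^Tu\|_1\le2\rho,\qquad\sum_{j\in F}\delta(u_j)\le2\rho.\tag{4}$$

We split the vectors $\xi$ into successively finer classes. We use that $\mathbb Z^n$ has at most $(2n+1)^\rho$ points of $\ell_1$ norm at most $\rho$.

*Initial split.* Classify $\xi$ by the vector $D^Tt(\xi)$ rounded toward zero. This gives at most $(4d+1)^\rho$ classes. Within a class $\|D^Tu\|_\infty\le2$, so $u^TQu\le4\rho$ and $\|u\|_\infty\le d^q$.

*Halving the diameter.* Suppose that all differences in a class satisfy $\|I_Fu\|_\infty\le a$, where $1\le a\le d^q$. Put

$$s=a^{-q/(r-1)},\qquad Y=I_F+Q/s,\qquad\beta=L^{-2}s^{1/q}.$$

By (3), $u_j^2\le CL^2\delta(u_j)/s$ for $j\in F$. Hence $u^TYu\le CL^2\rho/s$ by (4). By assumption, $(Y^{-1})_{jj}\le\beta$ for $j\in F$.

We now use a perceptron-type covering argument (cf. [25]). Fix one member of the class, and let $u$ be the difference from it. While some $j\in F$ has $|u_j|>a/4$, update

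$$u\leftarrow u-\operatorname{sgn}(u_j)\frac{a}{4\beta}Y^{-1}e_j.$$

Each update lowers $u^TYu$ by at least $a^2/(16\beta)$. Since $s^{1/q-1}=a^2$, there are at most $C\rho$ updates. Two members with the same sequence of signed indices differ by at most $a/2$ on $F$. So the class splits into at most $(2d+1)^{C\rho}$ classes of diameter at most $a/2$.

*Final split.* After $O(L)$ halvings, the diameter is at most $1$. Then (3) and (4) give $\|I_Fu\|_1\le C\rho$, and therefore $\|\xi-\xi'\|_1\le C\rho$. Each class now has at most $(2rd+1)^{C\rho}$ members. This proves (2).

Let $W$ be a rational subspace of dimension $k\ge1$, and let $\Lambda$ be its lattice of integer points. The polar of the projection $\Pi_W\mathcal K$ within $W$ is $\mathcal P=\{\xi\in W:h_{\mathcal K}(\xi)\le1\}$. By averaging, some translate of $\frac\rho2\mathcal P$ contains at least $(\rho/2)^k\operatorname{vol}(\mathcal P)/\det\Lambda$ points of $\Lambda$. Subtracting one of them moves them all into $\rho\mathcal P$.

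With $\rho=k/L^2$, (2) gives $\operatorname{vol}(\mathcal P)\le(CL^2/k)^k\det\Lambda$. Fact 2 then gives

$$\operatorname{vol}(\Pi_W\mathcal K)\det\Lambda\ge(c/L^2)^k.$$

By Fact 3, the covering radius is at most $CL^5$. ∎

### 5.2 Constructing an Absorber

Following the terminology of [20], we call the next structure an absorber. For a nonempty family $\mathcal F$ of sets that is closed under taking subsets, let $\operatorname{def}_{\mathcal F}(J)$ be the least number of elements whose deletion puts $J$ in $\mathcal F$. This function is monotone, and it changes by at most one when an element is added.

**Lemma 2.** *Let $(B,Q)$ be $L^{-44}$-spread, with $|B|\ge L^{40}$. Independently place each $j\in B$ in $R$ with probability $pL^6$, in $G$ with probability $p$, and otherwise in neither. With probability at least $1-d^{-2}$, there are a base state $b^0\in\{0,1\}^{R\cup G}$ and a subset-closed family $\mathcal F$ with the following properties.*

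*(a) For every $J\in\mathcal F$ and $\epsilon\in\{\pm1\}^J$, there are $U\subseteq J$ with $|U|\ge|J|/2$ and $b\in\{0,1\}^{R\cup G}$ such that*

$$b-b^0-\sum_{j\in U}\epsilon_je_j\in2Z(D).$$

*(b) For every $B'\subseteq B\setminus R$, a fresh $p$-random subset $J$ of $B'$ satisfies $\mathbb E\operatorname{def}_{\mathcal F}(J)\le p|B|L^{-2}$.*

*Proof.* Put $f=p|B|$ and $h=fL^{-6}$, so that $h\ge L^4$.

Let $\phi$ be the fourfold convolution of the indicator of $[-1/4,1/4]$, scaled so that $\phi(0)=1$. It is nonnegative, vanishes outside $(-1,1)$, and is a characteristic function. It is also even and twice continuously differentiable, so $\phi(u)\ge e^{-Cu^2}$ for $|u|\le1/2$. Define

$$\gamma(y)=\prod_i\phi\big((D^+y)_i\big),\qquad \nu(y)=\mathbb E_b\,\gamma(y-b),$$

where $b$ is uniform on $\{0,1\}^R$. Then $\gamma$ is supported in $Z(D)$, and $\gamma(y)=\mathbb E_te^{2\pi \mathrm i\langle t,y\rangle}$ for some random vector $t$. The following pigeonhole estimate is proved in Appendix B.

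**Claim 1.** *For every $R\subseteq B$, we have $\|\nu\|_\infty\ge e^{-h}$.*

Let $\Delta_jg(y)=g(y)-g(y-e_j)$ and $\Delta_S=\prod_{j\in S}\Delta_j$. Choose $S^*\subseteq G$ to maximize $9^{|S|}\|\Delta_S\nu\|_\infty$. For any $S$, define

$$\mathcal F(S)=\big\{J\subseteq B:\ \|\Delta_U\Delta_S\nu\|_\infty\le9^{-|U|}\|\Delta_S\nu\|_\infty\text{ for all }U\subseteq J\big\}.$$

We take $\mathcal F=\mathcal F(S^*)$. By maximality, $G\setminus S^*\in\mathcal F$.

*The set $S^*$ is small.* The Fourier representation of $\gamma$ gives

$$\|\Delta_S\nu\|_\infty\le\mathbb E_t\prod_{j\in R}|\cos\pi t_j|\prod_{j\in S}|2\sin\pi t_j|.$$

Averaging over $R$ and $G$, and using $1-|\cos u|\ge\frac12\sin^2u$, we obtain

$$\mathbb E\sum_{S\subseteq G}18^{|S|}\|\Delta_S\nu\|_\infty\le\mathbb E_t\prod_{j\in B}\Big(1-\tfrac12pL^6\sin^2\pi t_j+36p|\sin\pi t_j|\Big)\le e^{648h}.$$

With probability at least $1-e^{-h}$, the sum is at most $e^{649h}$. By maximality and Claim 1, its term at $S^*$ is at least $2^{|S^*|}e^{-h}$. Thus $|S^*|\le1000h$.

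*Proof of (b).* We use a sample compression argument [17]. Condition on $R$. The families $\mathcal F(S)$ are then fixed, and $G$ is a $p'$-random subset of $B\setminus R$ with $p\le p'\le2p$. If $\mathbb E\operatorname{def}_{\mathcal F(S)}(G)>fL^{-2}$, Fact 5 gives

$$\Pr\big(\operatorname{def}_{\mathcal F(S)}(G)\le1000h\big)\le e^{-cfL^{-4}}.$$

There are at most $(d+1)^{1000h}\le e^{CfL^{-5}}$ sets $S$ with $|S|\le1000h$. So, except with probability $d^{-3}$, this event occurs for none of them. Since $\operatorname{def}_{\mathcal F(S^*)}(G)\le|S^*|\le1000h$, a fresh $p'$-random subset of $B\setminus R$ has expected $\operatorname{def}_{\mathcal F}$ at most $fL^{-2}$. Monotonicity gives (b).

*Proof of (a).* Let $g=\Delta_{S^*}\nu$, which is nonzero, and let $y_0$ maximize $|g|$. We bound a degree from below by complex analysis, in the spirit of [3]. Let $X_jg(y)=g(y+\epsilon_je_j)$, and put

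$$P(\zeta)=\Big[\prod_{j\in J}(1-\zeta X_j)\,g\Big](y_0)=\sum_{U\subseteq J}(-\zeta)^{|U|}g\Big(y_0+\sum_{j\in U}\epsilon_je_j\Big).$$

Write $1-\zeta X_j=(1-\zeta)+\zeta(1-X_j)$. The operator $1-X_j$ equals $\Delta_j$ up to a sign and a translation. Since $J\in\mathcal F$, on the circle $|\zeta-1|=1/9$ we have

$$|P(\zeta)|\le\Big(\frac19+\frac{10}{81}\Big)^{|J|}\|g\|_\infty\le3^{-|J|}\|g\|_\infty.$$

The maximum principle for $P(\zeta)/(\zeta-1)^{\deg P}$ outside this circle gives

$$\|g\|_\infty=|P(0)|\le9^{\deg P}\,3^{-|J|}\|g\|_\infty.$$

Hence $\deg P\ge|J|/2$, and $g(y_0+\sum_{j\in U}\epsilon_je_j)\ne0$ for some $U$ with $|U|\ge|J|/2$.

Finally, $g$ is a linear combination of the functions $\gamma(\cdot-b)$ with $b\in\{0,1\}^{R\cup G}$. Every point where $g\ne0$ therefore lies in some $b+Z(D)$. Applying this at $y_0$ defines $b^0$, and applying it at $y_0+\sum_{j\in U}\epsilon_je_j$ gives $b$. ∎

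### 5.3 Combining Absorbers

Let $T=\lceil L^2\rceil$ and $n_0=\lfloor\log_2d\rfloor+1$. A *bank* consists of $A=8Mn_0rT=\Theta(L^{20})$ absorbers with disjoint coordinate sets, each satisfying the conclusions of Lemma 2. For every $(\tau,l)\in[T]\times[r]$, it has $n_0$ batches of $8M$ absorbers. An absorber with index $l$ in state $b$ gives its coordinates the values $\omega_lb$, which are centers.

**Lemma 3.** *Let $(B,Q)$ be as in Lemma 2. Fix a bank inside $B$, and let $B'$ be the set of coordinates of $B$ outside the bank. There are sets $F\subseteq E\subseteq B'$ such that:*

1. *$|B'\setminus E|\le|B|/2$.*
2. *$I_E\preceq\frac8p(I_F+Q)$.*
3. *For every $y\in\mathbb R^F$ with $\|y\|_\infty\le M/2$, the bank can be moved from its base state so that the weight vector changes by an element of $y+3A\,Z(D)$.*

*Proof. Sampling.* Draw independent $p$-random subsets $J_1,\dots,J_T$ of $B'$. For each absorber with index $\tau$, choose a largest subset of $J_\tau$ in its family, and say that the absorber *accepts* these elements. Let $J_\tau'$ consist of the elements accepted by at least half of the absorbers in every batch with index $\tau$. By Lemma 2(b),

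$$\mathbb E|J_\tau\setminus J'_\tau|\le2rn_0\,p|B|L^{-2}\le p|B|/8.$$

So the set $\{j\in B':\frac1T\sum_\tau\Pr(j\in J'_\tau)\ge p/2\}$ omits at most $|B|/4$ elements of $B'$. Initialize $E$ to this set, which does not depend on the samples.

*Pruning.* We remove coordinates of high leverage (cf. [7]). Delete $j$ from $E$ whenever

$$[(I_E+Q/s)^{-1}]_{jj}>L^{-42}s^{1/q}$$

for some power of two $s\in[d^{-3q},1]$. The potential $\Phi_s(E)=\ln\det(I+sQ^{-1}I_E)$ is nonnegative and monotone in $E$. By the matrix determinant lemma, such a deletion lowers it by at least $L^{-42}s^{1/q}$. Moreover,

$$\Phi_s(B)=\int_0^s\operatorname{tr}\big(I_B(I_B+Q/u)^{-1}\big)\frac{du}u\le q|B|L^{-44}s^{1/q}.$$

There are $O(L)$ scales $s$, so there are at most $C|B|/L\le|B|/4$ deletions. This proves item 1.

The final pair $(E,Q)$ is $2L^{-42}$-spread. For $s\ge d^{-3q}$, round $s$ up to a power of two. For smaller $s$, use $(I_E+Q/s)^{-1}\preceq s\,d^qI$.

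*Spectral approximation.* Put $Y=I_E+Q$. By Fact 4, the event $\mathcal E_\tau=\{I_{J_\tau\cap E}\preceq2pY\}$ fails with probability at most $de^{-L^{12}/6}\le p/4$. The independent matrices

$$Y^{-1/2}\big(\mathbf 1_{\mathcal E_\tau}I_{J'_\tau\cap E}+pQ\big)Y^{-1/2},\qquad\tau\in[T],$$

have norm at most $3p$, and their expectations sum to at least $(Tp/4)I$. By Fact 4, their sum is at least $(Tp/8)I$ with positive probability. Fix such an outcome and set $F=E\cap\bigcup_\tau J'_\tau$. Then

$$I_F+pQ\succeq\tfrac p8(I_E+Q),$$

which proves item 2. It also gives $I_F+Q/s\succeq\frac p8(I_E+Q/s)$ for $s\le1$. Hence $(F,Q)$ is $16L^{-12}$-spread.

*Realization.* Lemma 1 now provides $z_l\in\mathbb Z^F$ with $\|z_l\|_\infty\le M$ and $\sum_l\omega_lz_l-y\in A\,Z(D)$. Assign each $j\in F$ to one $\tau$ with $j\in J'_\tau$.

For fixed $(\tau,l)$, regard the entries of $z_l$ assigned to $\tau$ as signed demands, and process the corresponding batches in order. Offer each absorber those coordinates with unmet demand that it accepts. By Lemma 2(a), it serves one unit of demand on at least half of them.

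Suppose that $a$ coordinates have unmet demand before a batch, and $a'$ have unmet demand after it. Each of the latter was offered at least $4M$ times, so the batch served at least $2Ma'$ units. It served at most $Ma$ units, so $a'\le a/2$. After $n_0$ batches all demand is met. Each absorber contributes an error in $2Z(D)$, which proves item 3. ∎

### 5.4 Overall Bound

Let $D_0$ have columns $\sigma_kv_k$, where

$$\sigma_k^2=(2\mu L^{120}k/d)^q,$$

and let $\Sigma=D_0D_0^T$. Summation by parts, A.2 and $q\ge3$ give

$$[(I+\Sigma/s)^{-1}]_{jj}\le\frac\mu d\sum_k\frac1{1+\sigma_k^2/s}\le\frac{s^{1/q}}{2L^{120}}\int_0^\infty\frac{du}{1+u^q}\le L^{-120}s^{1/q}.\tag{5}$$

**Reserving coordinates.** Run $n_0$ rounds, numbered from $0$. In each round, every unreserved coordinate independently joins at most one of $2A$ new sets. It joins each of $R_1,\dots,R_A$ with probability $pL^6$ and each of $G_1,\dots,G_A$ with probability $p$. The set $\Omega$ of all reserved coordinates is $p_0$-random with $p_0=O(L^{-3})$.

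Let $K=\lfloor d/(\mu L^2)\rfloor$. By (5) and Facts 4 and 6, with probability $1-o(1)$,

$$I_\Omega\preceq\tfrac12(I+\Sigma),\qquad \|I_\Omega t\|_1\le\tfrac15\|t\|_1\quad\text{for all }t\in\operatorname{range}P_K.\tag{6}$$

**Building the levels.** Start with $B_0=[d]$, and write $Q_i=D_iD_i^T$. While $|B_i|\ge L^{40}$, intersect the sets of round $i$ with $B_i$ to form a bank for $(B_i,Q_i)$. Apply Lemma 3 to obtain $F_i\subseteq E_i\subseteq B_i'$. Set $B_{i+1}=B_i'\setminus E_i$, and form $D_{i+1}$ by appending to $D_i$ the columns $L^{-22}e_j$ for $j\in F_i$. The sets $F_i$ are disjoint, so each $D_i$ has at most $2d$ columns.

We check the hypothesis of Lemma 2. Let $\Omega_i$ be the set reserved before round $i$, and suppose that $I_{\Omega_i}\preceq\frac12(I+\Sigma)$, as (6) implies. The sets $B_i,\Omega_i,E_0,\dots,E_{i-1}$ cover $[d]$. Item 2 of Lemma 3 gives $I_{E_{i'}}\preceq8L^{74}Q_i$ for $i'<i$. Therefore

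$$I\preceq2I_{B_i}+CL^{75}Q_i.\tag{7}$$

It follows that $I+\Sigma/s\preceq L^{76}(I_{B_i}+Q_i/s)$ for $s\le1$. By (5), the pair $(B_i,Q_i)$ is $L^{-44}$-spread.

This pair depends only on earlier rounds, and $B_i$ is unreserved before round $i$. So each absorber fails with conditional probability at most $d^{-2}$. There are $O(L^{21})$ absorbers in total, and we can fix an outcome in which (6) holds and none fails.

Since $|B_{i+1}|\le|B_i|/2$, the construction stops at some $i^*\le n_0$ with $|B_{i^*}|<L^{40}$. At that point $\operatorname{tr}\big(I_{B_{i^*}}(I_{B_{i^*}}+Q_{i^*})^{-1}\big)\le L^{-4}\le1/2$, which implies $I_{B_{i^*}}\preceq Q_{i^*}$. By (7),

$$I\preceq L^{76}Q_{i^*}.\tag{8}$$

**Initial rounding.** Define $x'$ on $\Omega$ by putting every absorber in its base state and every other reserved coordinate at $0$. By (6), every $t\in\operatorname{range}P_K$ satisfies

$$|\langle t,I_\Omega(x'-x)\rangle|\le\|I_\Omega t\|_1\le\tfrac14\|I_{\Omega^c}t\|_1.$$

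By separation, we can extend $x'$ to $\Omega^c$ with $|x'_j-x_j|\le1/4$ so that $P_K(x'-x)=0$. Then $x'\in[0,1]^d$ and

$$\|x'-x\|_H^2\le d\lambda_{K+1}.\tag{9}$$

Round $x'$ on $\Omega^c$ to $\{0,1\}$, independently and without bias, and call the result $x''$. By (8), the rows of $D_{i^*}^+$ have norm at most $L^{38}$. Hoeffding's inequality gives an outcome with $\|D_{i^*}^+(x'-x'')\|_\infty\le L^{38.5}$. Consequently,

$$x'-x''\in y+L^{38.5}Z(D_0),$$

where $y$ is supported on $\bigcup_iF_i$ and $\|y\|_\infty\le L^{16.5}$.

**Removing $y$.** For $i=i^*-1,\dots,0$, apply item 3 of Lemma 3 to $I_{F_i}y$, using bank $i$. The weight vector changes by $I_{F_i}y+y'+g$. Here $g\in3A\,Z(D_0)$, and $y'$ is supported on $F_0\cup\dots\cup F_{i-1}$ with $\|y'\|_\infty\le3AL^{-22}$. Replace $y$ by $y-I_{F_i}y-y'$.

The corrections $y'$ total $O(1/L)$ in each coordinate, so $\|y\|_\infty\le M/2$ throughout. At the end $y=0$. The final vector $\hat x$ has entries among the centers and satisfies

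$$\hat x-x'\in L^{39}Z(D_0).\tag{10}$$

**Summing over the spectrum.** Let $\alpha=1/(2r)$ and $\mathcal M=\mathcal M_\alpha(H)$. Since $k\lambda_k^\alpha\le d\mathcal M^\alpha$, we have

$$\lambda_{K+1}\le(\mu L^2)^{2r}\mathcal M,\qquad\frac1d\sum_k\lambda_k\Big(\frac kd\Big)^{2r-1}\le\frac1d\sum_k\lambda_k^\alpha\mathcal M^{1-\alpha}=\mathcal M.\tag{11}$$

Combining (9), (10) and (11),

$$\mathcal L_H(\hat x,x)\le2\lambda_{K+1}+\frac{2L^{78}}d\sum_k\lambda_k\sigma_k^2\le C(\mu L^{120})^{2r}\mathcal M.$$

Undoing the affine change multiplies the loss by $16$. This proves Theorem 1. ∎

## 6 Proof of Theorem 2

We count the possible block averages of a quantized matrix, and then choose the block size according to the spectrum.

Take the Walsh basis as eigenbasis. Order it so that, for every power of two $k$, the first $k$ vectors span the vectors that are constant on each of $k$ consecutive blocks of size $h=d/k$. Its entries are $\pm d^{-1/2}$, so $\mu=1$.

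### 6.1 Counting Block Averages

Fix a power of two $k\le d$, and let $n=sk$. Let $\hat u\in\mathbb R^n$ list the block averages of the rows of $\hat X$.

In case (a), each average is a linear function of the $m$ centers, determined by how often each center occurs in the block. There are at most $\chi=(2h)^{m-1}$ such functions. In case (b), it is one of at most $\chi=mh$ linear functions of the offset and the step. In both cases $\hat u$ lies in a fixed union of at most $\chi^n$ subspaces of dimension at most $m$.

**Claim 2.** *If $n\ge4m^2\log_2(2d)$, there is $u\in[-1,1]^n$ such that $\frac1n\|u-\hat u\|_1\ge\varepsilon:=1/(11\chi)$ for every possible $\hat u$.*

*Proof.* Only vectors with $\|\hat u\|_1\le2n$ matter. In each subspace, these have an $\ell_1$ net of radius $\varepsilon n$ and size at most $(1+4/\varepsilon)^m\le(45\chi)^m$. An $\ell_1$ ball of radius $2\varepsilon n$ has volume

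$$(4\varepsilon n)^n/n!\le(4e\varepsilon)^n\le\chi^{-n}.$$

The excluded vectors $u$ therefore have total volume at most $(45\chi)^m$. This is less than $2^n$, because $\chi\le(2d)^{m-1}$. ∎

### 6.2 Overall Bound

Let $X$ be constant on blocks, with block values $u$. Since $H\succeq\lambda_kP_k$,

$$\mathcal L_H(\hat X,X)\ge\frac{\lambda_k}n\|u-\hat u\|_2^2\ge\frac{\lambda_k}{121\chi^2}.$$

For any $\alpha>0$, grouping the eigenvalues dyadically gives $\mathcal M_\alpha^\alpha\le\sum_k(k/d)\lambda_k^\alpha$, where $k$ ranges over the $\log_2(2d)$ powers of two up to $d$. Hence some such $k$ satisfies

$$\lambda_k(k/d)^{1/\alpha}\ge\mathcal M_\alpha/(\log_2(2d))^{1/\alpha}.$$

Taking $\alpha=1/(2m-2)$ proves (a), and taking $\alpha=1/2$ proves (b). ∎

### 6.3 Proof of Corollary 1

The Hessian of $F_i(\cdot,w)$ is at most $H_i/4$ everywhere. At a stationary point, the increase is therefore at most $\frac18\|\hat x_i-x_i\|_{H_i}^2$, and Theorem 1 applies. If $\|H_i\|\le1/d_i$, then $d_i\mathcal M_\alpha(H_i)\le(N_i/d_i)^{1/\alpha}$, because $H_i$ has rank at most $N_i$.

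For the converse, take $k=N_i$ samples whose features are the block indicators divided by $h$. Then $H_i=P_k/d_i$, and the logits are the block averages. Apply Claim 2 with $s=1$, and let both the global model and $x_i$ be constant on blocks with values $u$.

As a function of the student's logit, each KL term is convex and has minimum zero at $u_j\in[-1,1]$. Its second derivative is at least $1/10$ on $[-2,2]$. It is thus at least $\psi(|\hat u_j-u_j|)/10$, where $\psi(a)=a^2/2$ for $a\le1$ and $\psi(a)=a-1/2$ otherwise. By Jensen's inequality the loss is at least $\varepsilon^2/20=c_{m_i}(N_i/d_i)^{2m_i-2}$. ∎

## Appendix A: Preliminaries

**Fact 1** (Perron; [21, Chapter II]). If $1,\omega_2,\dots,\omega_r$ is a basis over $\mathbb Q$ of a real number field of degree $r\ge2$, there is $c>0$ such that $\max_l\|k\omega_l\|_{\mathbb T}\ge ck^{-1/(r-1)}$ for all integers $k\ge1$.

**Fact 2** (Bourgain–Milman [4]). Every symmetric convex body $\mathcal K\subset\mathbb R^k$ satisfies $\operatorname{vol}(\mathcal K)\operatorname{vol}(\mathcal K^\circ)\ge(c/k)^k$, with $c>0$ absolute.

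**Fact 3** (Subspace flatness [19], stated for $\mathbb Z^n$). For every convex body $\mathcal K\subset\mathbb R^n$, we have $\mathbb Z^n+\rho\mathcal K=\mathbb R^n$ for some

$$\rho\le C\log^3(2n)\max_W\big(\operatorname{vol}(\Pi_W\mathcal K)\det(\mathbb Z^n\cap W)\big)^{-1/\dim W},$$

where $W$ ranges over the nonzero rational subspaces and $C$ is absolute. This form uses $\det(\Pi_W\mathbb Z^n)=1/\det(\mathbb Z^n\cap W)$.

**Fact 4** (Matrix Chernoff [24]). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\beta$. If $\mathbb EY\preceq aI$, then $\Pr(Y\not\preceq2aI)\le de^{-a/(3\beta)}$. If $\mathbb EY\succeq aI$, then $\Pr(Y\not\succeq\frac a2I)\le de^{-a/(8\beta)}$.

**Fact 5** (Freedman [10], applied to the Doob martingale). Let $J$ be a $p$-random subset of an $n$-element set. Suppose that $\varphi(J)$ changes by at most one when an element is added or removed. Then

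$$\Pr\big(\varphi(J)\le\mathbb E\varphi(J)-u\big)\le\exp\Big(-\frac{u^2}{2np+2u/3}\Big).$$

**Fact 6.** Let $P$ be an orthogonal projection with diagonal entries at most $\kappa$, and let $\Omega\subseteq[d]$ be $p_0$-random. Then

$$\mathbb E\sup_{t=Pt,\ \|t\|_1\le1}\big|\|I_\Omega t\|_1-p_0\|t\|_1\big|\le4\sqrt{2\kappa\ln(2d)}.$$

Indeed, following [23], symmetrization and contraction [15] bound the left side by $4\,\mathbb E\sup_t|\langle\epsilon,t\rangle|\le4\,\mathbb E\|P\epsilon\|_\infty$, where $\epsilon$ is a vector of independent uniform signs. Each row of $P$ has norm at most $\sqrt\kappa$.

**Fact 7** (Gram–Schmidt walk [1]). Given vectors $a_j$ of norm at most one and $x\in[0,1]^d$, one can sample $\hat x\in\{0,1\}^d$ in polynomial time so that $\sum_j(\hat x_j-x_j)a_j$ is $O(1)$-subgaussian.

## Appendix B: Omitted Details

**Proof of Claim 1.** Let $\Gamma=D^+I_B$ have singular values $a_i$. Since $\Gamma^T\Gamma=I_BQ^{-1}I_B$,

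$$\chi:=\sum_i\frac{a_i^2}{1+a_i^2}=\operatorname{tr}\big(I_B(I_B+Q)^{-1}\big)\le|B|L^{-44}.$$

Split the singular value decomposition at $1/L$ to write $\Gamma=\Gamma_1+\Gamma_2$. Then

$$\operatorname{rank}\Gamma_1\le2L^2\chi,\quad\|\Gamma_1\|\le d^{q/2},\quad\|\Gamma_2\|\le1/L,\quad\|\Gamma_2\|_F^2\le2\chi.$$

Put $\bar b=b-\mathbb Eb$. Call $b$ *typical* if $\|\Gamma_2\bar b\|_\infty\le1/8$ and $\|\Gamma_2\bar b\|_2^2\le2\chi$. By the inequalities of Hoeffding and Markov, $b$ is typical with probability at least $1/2$.

The vector $\Gamma_1\bar b$ lies in a ball of radius $d^q$ in the range of $\Gamma_1$. Partition this ball into at most $e^{CL^3\chi}$ cells of Euclidean diameter at most $1/4$. By Cauchy–Schwarz, independent copies $b,b'$ are both typical and share a cell with probability at least $\frac14e^{-CL^3\chi}$. In that case $\|\Gamma(b'-b)\|_\infty\le1/2$ and $\|\Gamma(b'-b)\|_2^2\le1+8\chi$. Therefore

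$$\|\nu\|_\infty\ge\mathbb E\,\gamma(b'-b)\ge e^{-C(1+L^3\chi)}\ge e^{-h},$$

since $h=|B|L^{-36}\ge L^4$. ∎

**Theorem 1 for $m=2$.** Use the normalization of Section 5, and let $a_j=(v_{kj}\sqrt{d/k})_{k\le d}$. Summation by parts and A.2 give $\|a_j\|^2\le\mu(1+\ln d)$. Fact 7 yields a rounding with $\mathbb E\langle v_k,\hat x-x\rangle^2\le C\mu(\ln d)\,k/d$. By the second inequality of (11) with $r=1$, its expected loss is at most $C\mu(\ln d)\,\mathcal M_{1/2}(H)$. ∎

**Proof of Proposition 1.** Normalize so that $x\in[1/4,3/4]^d$, and let $\kappa=\mu n/d$. We may assume that $\kappa\ln d$ is below a small constant depending on $m$, since otherwise $\hat x=0$ suffices.

Independently put each coordinate in each of the disjoint sets $G_2,\dots,G_r$ with probability $1/(10r)$, and otherwise in $G_1$. By Fact 6, with probability at least $3/4$,

$$\frac{\|t\|_1}{20r}\le\|I_{G_l}t\|_1\le\frac{\|t\|_1}{5r}\qquad(l\ge2,\ t\in\operatorname{range}P_n).\tag{12}$$

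Use the centers $0$ and $g_l=(C'\kappa\sqrt{\ln d})^{l-1}$ for $l\in[r]$, where $C'$ is a large constant depending on $m$. Set the weights on $G_l$ to $g_l/2$ for $l\ge2$. By (12) and the separation argument of Section 5.4, a linear program finds weights in $[0,1]$ on $G_1$ that make the projected error zero.

For $l=1,\dots,r$, round $G_l$ to $\{0,g_l\}$ by applying Fact 7 to the vectors $P_ne_j$, which have norm at most $\sqrt\kappa$. Let $e$ be the rounding error. Each coordinate of $P_ne$ is $O(g_l\kappa)$-subgaussian, so

$$\|P_ne\|_\infty\le Cg_l\kappa\sqrt{\ln d}$$

except with probability $1/(4r)$.

If $l<r$, then (12) and separation give an adjustment on $G_{l+1}$ that cancels $P_ne$ and has $\ell_\infty$ norm at most $20r\|P_ne\|_\infty\le g_{l+1}/2$. A linear program finds it. After the last stage, the loss is at most

$$\lambda_1\|P_ne\|_\infty^2\le C_m\lambda_1(\kappa\ln d)^{2m-2}.\qquad∎$$
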